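# Learning to Defer without a Forecast: The Price of Unknown Traffic in Congested Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the learning-to-defer model of Lykouris and Weng, an AI classifies arriving jobs and learns from those that a congested pool of humans reviews. Arrival rates and staffing vary arbitrarily over $T$ periods, and the optimal worst-case regret is about $T^{2/3}$. We ask how far this rate can be improved on favorable traffic by a policy that is not told the traffic in advance.

For a fixed number of job types, we first determine the minimax regret on every traffic profile, up to constant factors and an additive $\sqrt T$. We then show that no policy attains these rates simultaneously. With two types and stationary arrivals, not knowing whether another reviewer will join near the end forces a trade-off: the squared regret if one joins, times the regret if none does, is $\Omega(T^2)$. The smallest factor within which one policy can match every profile is exactly $\Theta(T^{1/8})$. With linear contexts, even in dimension two, the factor is $\tilde\Theta(T^{1/6})$, which is what a flat $T^{2/3}$ guarantee already gives. When the cost distributions are known, the factor is a constant.

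## 1 Introduction

Content moderation and similar services pair an AI classifier with a limited pool of human reviewers. A review corrects one decision, and it supplies a label that improves later decisions. Lykouris and Weng [LW25] model this loop as a queue with $K$ job types, $T$ periods, and time-varying arrivals and staffing. With known cost distributions their regret is $O(\sqrt{KT})$. When the distributions must be learned and no margin is assumed, it is $\tilde O(T^{2/3})$, both for a fixed set of types and for linear contexts. They also show that the exponent $2/3$ is necessary in the worst case.

Their hard instance is congested in every period, so each label for a low-priority type displaces a more valuable review. On other traffic, quiet periods and extra staff make some labels free, and a policy that knows this in advance can have regret $O(\sqrt T)$. The policies of [LW25] receive no such forecast. This raises the following question:

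*Can one policy learn, on every traffic pattern, as efficiently as a policy that was told the pattern in advance?*

### 1.1 Modeling and methodological contributions

We call the sequence of arrival rates and staffing levels a *profile*. The *price of having no forecast* is the smallest factor within which one policy matches the minimax regret of every profile, ignoring regret below order $\sqrt T$. Our results determine this price.

| Cost distributions | Price of having no forecast |
|---|---|
| Known (Proposition 1) | $O(1)$ |
| Unknown, fixed $K\ge2$ (Corollary 1) | $\Theta(T^{1/8})$ |
| Unknown, linear contexts in fixed dimension $d\ge2$ (Theorem 4) | $\tilde\Theta(T^{1/6})$ |

**The regret on each profile.** The fluid benchmark of [LW25] can be beaten on time-varying traffic, and finding a suitable replacement is left open there. We use a benchmark that is within $O(\sqrt T)$ of the best policy with full knowledge of the parameters. Let $\Lambda_k$ be the expected number of type-$k$ jobs, and let $\Phi_k$ be the capacity that type $k$ receives when it has the lowest priority. For fixed $K$, the minimax regret with a forecast is of order
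$$\max_k\ \min\big\{\Lambda_k^{2/3},\ \Lambda_k/\sqrt{\Phi_k}\big\},$$
up to an additive $\sqrt T$ (Theorem 1). The formula does not depend on whether the capacity $\Phi_k$ comes early or late.

**The cost of a label is known only in hindsight.** Reviewing a low-priority job pushes a high-priority job back in the queue. If more capacity arrives later, the two jobs have merely swapped slots and the label was free. Otherwise a valuable review is lost. Theorem 2 turns this into a lower bound that holds under the original regret definition of [LW25].

In particular, every policy with worst-case regret $\tilde O(T^{2/3})$ has regret $\tilde\Omega(T^{2/3})$ on a profile where $O(\sqrt T)$ is possible. A policy that achieves $O(\sqrt T)$ there has linear regret elsewhere. Optimizing the example gives a price of $\Omega(T^{1/8})$, and a simple quota policy matches it with no logarithmic loss (Theorem 3).

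**Contexts raise the price to its maximum.** With linear contexts, the same information can be bought from many types. We build a ladder of types in which each rung is less informative, but more worth reviewing, than the previous one. Whichever rung a policy learns from, there is a staffing level at which that rung is costly and the next is free. As a result, the flat $T^{2/3}$ guarantee cannot be improved by any polynomial factor in the sense above (Theorem 4).

### 1.2 Related work

**Learning in AI-human queues.** Besides [LW25], Saketos et al. [SRP+26] obtain $\tilde O(\sqrt{KT})$ regret for deferring the answers of a fixed model to congested experts. Montanari et al. [MSP26] obtain $\tilde O(K\sqrt T)$ regret for learning when to automate. Both assume i.i.d. traffic, so the question of a forecast does not arise. Krishnasamy et al. [KAJS18] observe that work conservation provides free exploration of unknown service rates.

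**Costly and free observations.** The rates $T/\sqrt n$ for $n$ labels and $T^{2/3}$ for paid labels are classical [CLS05, SBCA14]. The work closest in spirit to ours is by Gur and Momeni [GM19]. They characterize bandit regret as a function of an unknown process of free observations, and show that adapting to this process costs nothing when the observations can be mapped to rewards in a known way. In opportunistic bandits [WGL18], the cost of exploration varies but is visible when the learner acts. In a queue it depends on the future, which is why our answer is negative. Polynomial costs of adaptation are known in other bandit problems [Lat15, Had19], and our lower bounds use the same change-of-measure method.

**Priority scheduling and future information.** Our benchmark rests on the $c\mu$ rule [BVW85] and its conservation laws [SY92]. Our optimistic index is that of MOSS [AB09], and forced reviews are taken from [LW25]. Spencer et al. [SSX14] show that foreseeing realized arrivals and services can greatly reduce delay. Here a forecast gives only rates, and it matters only because the AI is learning.

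## 2 Model

We use the model of [LW25]. There are $T$ periods and a set $\mathcal K$ of $K<T$ types. In period $t$ at most one job arrives, and it has type $k$ with probability $\lambda_k(t)$, independently of the past. It carries a hidden cost $C$, drawn independently from $F_k$. The job should be rejected if $C>0$ and accepted if $C<0$. The platform makes three decisions.

- *Classification.* It accepts or rejects the new job.
- *Admission.* It may put the new job in the review queue.
- *Scheduling.* It may select one waiting job, possibly the new one. For a type-$k$ job, the review completes with probability $N(t)\mu_k$. A completed review reveals the cost (a *label*) and corrects the classification. Otherwise the job keeps waiting.

The *profile* is $P=(\lambda_k(t),N(t))_{k,t}$. Each $F_k$ satisfies $\mathbb E|C|\le c_{\max}$ and is sub-Gaussian with variance proxy $\sigma^2$, for known constants $c_{\max},\sigma\ge1$. As in the learning results of [LW25], review rates are bounded below: $N(t)\mu_k\in[\rho,1]$ for a constant $\rho\le1/2$. We rescale so that $\max_k\mu_k=1$, which puts every $\mu_k$ and $N(t)$ in $[\rho,1]$.

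A policy knows $T$, the service rates and these constants, but not $F=(F_k)$. It *has a forecast* if it may also depend on $P$. It is *work-conserving* if it admits every job and schedules a job whenever one is waiting.

### 2.1 Objective

The loss $\mathcal L$ is the sum of $|C|$ over the jobs that are misclassified at the end of the horizon. Accepting an unreviewed type-$k$ job loses $\ell_k^+=\mathbb E\,C^+$ in expectation, and rejecting it loses $\ell_k^-=\mathbb E\,C^-$. Put $\ell_k=\min(\ell_k^+,\ell_k^-)$ and $c_k=\ell_k^+-\ell_k^-=\mathbb E\,C$. We call a job *wrong* if the AI chose the action with the strictly larger expected loss.

Let $M_k(t)$ and $n_k(t)$ count the arrivals and completed reviews of type $k$ through period $t$. We omit the argument when $t=T$, and we write $\Lambda_k=\mathbb EM_k$. Let $Z_k$ count the wrong type-$k$ jobs that are never reviewed. The cost of an unreviewed job affects no decision, so
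$$\mathbb E\mathcal L=\sum_k\ell_k\,\mathbb E[M_k-n_k]+\sum_k|c_k|\,\mathbb EZ_k .$$
The *index* of type $k$ is $r_k=\ell_k\mu_k$. Let $S_z=\{k:r_k\ge z\}$, and let $V(S)=\sum_{k\in S}(M_k-n_k)/\mu_k$ be the unfinished work of a set $S$ of types. The first sum above equals $\int_0^\infty\mathbb EV(S_z)\,dz$.

### 2.2 Benchmark

Define the cumulative capacity $\bar N(t)=\sum_{u\le t}N(u)$ and the cumulative work $W_S(t)=\sum_{u\le t}\sum_{k\in S}\lambda_k(u)/\mu_k$. Let
$$I(S)=\max_{0\le t\le T}\{\bar N(t)-W_S(t)\},\qquad U(S)=W_S(T)-\bar N(T)+I(S).$$
If $S$ has top priority in the fluid model, then $I(S)$ is the capacity it cannot use and $U(S)$ is the work it leaves unfinished. Note that $U$ is nondecreasing in $S$. Our benchmark is $\mathcal L^\circ=\int_0^\infty U(S_z)\,dz$.

The benchmark $\mathcal L^{\rm fl}$ of [LW25] instead minimizes $\sum_{t,k}\ell_k(\lambda_k(t)-a_k(t))$ subject to $0\le a_k(t)\le\lambda_k(t)$ and $\sum_ka_k(t)/\mu_k\le N(t)$ in every period. The following proposition is proved in Appendix A.

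**Proposition 1.**

(a) Every policy, even one that knows $P$ and $F$, has $\mathbb EV(S)\ge U(S)$ for all $S$. Hence $\mathbb E\mathcal L\ge\mathcal L^\circ$.

(b) $\mathcal L^\circ\le\mathcal L^{\rm fl}$.

(c) If $F$ is known, a policy without a forecast has $\mathbb E\mathcal L\le\mathcal L^\circ+O(\sqrt T)$ on every profile.

We define the regret by
$$\mathrm{Reg}^\pi(P,F)=\mathbb E\mathcal L-\mathcal L^\circ=\underbrace{\int_0^\infty\big(\mathbb EV(S_z)-U(S_z)\big)dz}_{\text{Scheduling loss}}+\underbrace{\sum_k|c_k|\,\mathbb EZ_k}_{\text{Classification loss}} .$$
By part (b), our upper bounds also hold for the regret of [LW25]. Put $R^\pi(P)=\sup_F\mathrm{Reg}^\pi(P,F)$. The minimax regret with a forecast is $R^\star(P)=\inf_\pi R^\pi(P)$.

The *free capacity* of a set $B$ of types is $\Phi(B)=I(B^c)-I(\mathcal K)$. This is the capacity that $B$ receives when it has the lowest priority. We write $\Phi_k=\Phi(\{k\})$. The next lemma, also proved in Appendix A, says that reviews beyond the free capacity must be paid for.

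**Lemma 1.**

(a) $0\le\Phi(B)\le W_B(T)$, and $\Phi(B)+\Phi(B')\le\Phi(B\cup B')$ for disjoint $B,B'$.

(b) Suppose every index outside $B$ exceeds every index in $B$ by at least $g$. Then every policy has scheduling loss at least $g\big(\mathbb E\sum_{k\in B}n_k-\Phi(B)\big)^+$.

**Notation.** The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\rho,c_{\max},\sigma$ and, in Section 5, a bound on the norms of features and parameters. A tilde also hides powers of $\ln T$.

## 3 Learning with a Forecast: Quotas and Free Reviews

### 3.1 Optimistic priority with label quotas (QUOTA)

We may draw the labels in advance: the $i$-th review of type $k$ reveals the $i$-th term of an i.i.d. sequence that is independent of the arrivals. Let $\hat\ell_k^\pm(n)$ and $\hat c_k(n)$ be the sample means of $C^\pm$ and $C$ over the first $n$ labels, with value $0$ when $n=0$. Define
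$$b(n)=\sigma\sqrt{\tfrac8n\ln^+\tfrac T{Kn}}\quad(n\ge1),\qquad b(0)=c_{\max}+b(1).$$
The *optimistic index* is $\bar r_k(n)=\mu_k\big(\min\{\hat\ell_k^+(n),\hat\ell_k^-(n)\}+b(n)\big)$.

A *quota* is a nondecreasing, 1-Lipschitz function $q$ with $q(0)=0$ and $q(x)>0$ for $x>0$.

> **Algorithm 1: QUOTA**, with one quota $q_k$ per type. In each period $t$:
> 1. *Classification.* Reject a new type-$k$ job if and only if $\hat c_k(n_k(t-1))>0$.
> 2. *Admission.* Admit the job.
> 3. *Forced scheduling.* Call type $k$ *behind* if $n_k(t-1)<q_k(M_k(t))$. If some type is behind, schedule a behind type with the fewest labels.
> 4. *Priority scheduling.* Otherwise, schedule the waiting type with the largest $\bar r_k(n_k(t-1))$.

Since $q_k(x)\le x$, a type that is behind has a waiting job. With quotas chosen from the forecast, this algorithm is optimal on every profile.

**Theorem 1.** Let $H_k=\min\{\Lambda_k^{2/3},\Lambda_k/\sqrt{\Phi_k}\}$, with $H_k=0$ if $\Lambda_k=0$. For every profile,
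$$\max_kH_k\lesssim R^\star(P)+\sqrt T\qquad\text{and}\qquad R^\star(P)\lesssim\sum_kH_k+\sqrt{KT}.$$

The proof uses two lemmas. The first charges QUOTA only for the part of its quotas that exceeds the free capacity. The second shows that such an excess is also costly for a policy with a forecast.

**Lemma 2.** On every profile, QUOTA satisfies
$$R^\pi(P)\lesssim\sqrt{KT}+\sum_k\int_0^{\Lambda_k}\frac{dx}{\sqrt{q_k(x)}}+\max_{B\subseteq\mathcal K}\Big[2\sum_{k\in B}q_k(\Lambda_k)-\rho\Phi(B)\Big].$$

**Lemma 3.** For every profile, every $B\subseteq\mathcal K$ and every $\alpha\ge1$,
$$\sum_{k\in B}(\alpha\Lambda_k)^{2/3}\le8\Phi(B)+\frac{32}\rho\,\alpha R^\star(P)+|B|\alpha^2 .$$

*Proof of Theorem 1.* Types with $\Lambda_k=0$ play no role. Let $m_k=\max\{\Phi_k,\Lambda_k^{2/3}\}$, so that $H_k=\Lambda_k/\sqrt{m_k}$.

For the upper bound, take $q_k(x)=\min\{x,\rho m_k/2\}$. The $k$-th integral in Lemma 2 is at most $2\sqrt{\Lambda_k}+\sqrt{2/\rho}\,H_k$. By superadditivity of $\Phi$, the maximum is at most $\sum_k\rho(m_k-\Phi_k)$. The $k$-th term vanishes unless $m_k=\Lambda_k^{2/3}=H_k$, so this sum is at most $\sum_kH_k$.

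For the lower bound we may assume $\Lambda_k\ge1$. Apply Lemma 3 with $B=\{k\}$ and $\alpha=(16m_k)^{3/2}/\Lambda_k\ge1$. This gives $8m_k\le32\alpha R^\star(P)/\rho+\alpha^2$. Dividing by $\alpha$ yields $H_k/8\le32R^\star(P)/\rho+\alpha$. Finally, $\alpha\lesssim\sqrt T$ because $m_k\le\Lambda_k/\rho$. ∎

### 3.2 Bounding the scheduling loss (Lemma 4)

We bound the scheduling loss for a slightly larger class of policies, which we need in Section 5.

**Lemma 4.** Partition the types into groups, and give each group $g$ a possibly random cap $Q_g\ge0$. Consider a work-conserving policy that in each period either schedules the waiting type with the largest optimistic index or *forces* a type. Suppose a type is forced only if its group $g$ has fewer than $Q_g$ labels and no type in $g$ has a larger optimistic index. Then the scheduling loss is $\lesssim\sqrt{KT}+\mathbb E\,\Delta$, where
$$\Delta=\max_B\Big[2\sum_{g\subseteq B}Q_g-\rho\Phi(B)\Big]$$
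and $B$ ranges over all unions of groups, including the empty one.

We first control the estimates, using the following inequality [LS20, Lemma 9.3]. If $Y_1,Y_2,\dots$ are independent, centered and sub-Gaussian with variance proxy $1$, then for $p\in(0,1)$ and $y>0$,
$$\Pr\Big\{\exists n\ge1:\ \tfrac1n\textstyle\sum_{i\le n}Y_i+\sqrt{\tfrac4n\ln^+\tfrac1{np}}+y\le0\Big\}\le15p/y^2 .$$
The variables $C^\pm$ are sub-Gaussian with variance proxy $2\sigma^2$ [LW25, Appendix B]. Let $\delta_k$ be the supremum of $(|\hat\ell_k^\pm(n)-\ell_k^\pm|-b(n))^+$ over $n\ge0$ and both signs. Four applications of the inequality with $p=K/T$ give $\Pr\{\delta_k>y\}\lesssim K/(Ty^2)$, so $\mathbb E\delta_k\lesssim\sqrt{K/T}$. The variable $\delta_k$ is independent of $M_k$, and $b$ is nonincreasing and vanishes for $n\ge T/K$. Therefore
$$\mathbb E\sum_k\delta_kM_k\lesssim\sqrt{KT},\qquad K\sum_{n\ge0}b(n)\lesssim\sqrt{KT}.\tag{1}$$
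With $\underline r_k=(r_k-\delta_k)^+$, we have for all $n$
$$0\le\bar r_k(n)-\underline r_k\le2b(n)+2\delta_k,\qquad|\hat c_k(n)-c_k|\le2b(n)+2\delta_k.\tag{2}$$

We next control the queue. Let $X_k(t)$ be the sum of $N(u)$ over the periods $u\le t$ in which type $k$ is scheduled. Define
$$\Xi(S)=\max_t\Big|\sum_{k\in S}\frac{M_k(t)}{\mu_k}-W_S(t)\Big|+\max_t\Big|\sum_{k\in S}\Big(\frac{n_k(t)}{\mu_k}-X_k(t)\Big)\Big|,\qquad\Xi=\sum_k\Xi(\{k\}).$$
Both processes are martingales whose variance at time $T$ is at most $\rho^{-2}\sum_{k\in S}\Lambda_k$. Doob's inequality gives $\mathbb E\,\Xi(S)\lesssim\sqrt T$ and $\mathbb E\,\Xi\lesssim\sqrt{KT}$. Also $\Xi(S)+\Xi(S^c)\le\Xi$.

Let $\tau_S$ be the last period in which no job of a type in $S$ is waiting at the time of scheduling, or $0$ if there is none. Let $D(S)$ count the reviews of types outside $S$ completed after period $\tau_S$. The following lemma is proved in Appendix A.

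**Lemma 5.** On every sample path of a work-conserving policy, for all $S$ and $B$:

(a) $V(S)\le U(S)+D(S)/\rho+2\Xi(S)+2\Xi(S^c)$;

(b) $\sum_{k\in B}n_k\ge\rho\Phi(B)-3\Xi$.

*Proof of Lemma 4.* Let $\underline S_z=\{k:\underline r_k\ge z\}\subseteq S_z$. Since $U$ is nondecreasing,
$$\sum_kr_kV(\{k\})-\mathcal L^\circ\le\int_0^{c_{\max}}\big(V(\underline S_z)-U(\underline S_z)\big)dz+\frac1\rho\sum_k\delta_kM_k.\tag{3}$$
Call the $(n+1)$-th review of type $k$ *$z$-optimistic* if $\underline r_k<z\le\bar r_k(n)$, and let $J(z)$ count such reviews. By (1) and (2), $\mathbb E\int_0^\infty J(z)\,dz\lesssim\sqrt{KT}$.

Fix $z$ and put $S=\underline S_z$. Consider a review of a type outside $S$ that is completed after $\tau_S$. If it is unforced, it was preferred to a waiting job from $S$, so it is $z$-optimistic. The same holds if it is forced and its group meets $S$.

Let $B$ be the union of the groups that are disjoint from $S$ and complete a forced review after $\tau_S$. Put $Q=\sum_{g\subseteq B}Q_g$. Just after its last completed forced review, such a group has fewer than $Q_g+1$ labels, and all of its later reviews are $z$-optimistic. Hence
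$$D(S)\le Q+K+J(z)\qquad\text{and}\qquad\sum_{k\in B}n_k\le Q+K+J(z).$$
The second inequality and Lemma 5(b) give $\rho\Phi(B)\le Q+K+J(z)+3\Xi$. Together with $2Q-\rho\Phi(B)\le\Delta$, this gives $Q\le\Delta+K+J(z)+3\Xi$. Thus
$$D(S)\le\Delta+2K+2J(z)+3\Xi.$$
Substitute this into Lemma 5(a) and then into (3), and take expectations. ∎

### 3.3 Bounding the classification loss (Lemma 2)

*Proof of Lemma 2.* QUOTA satisfies the hypotheses of Lemma 4 with singleton groups and caps $q_k(M_k)\le q_k(\Lambda_k)+|M_k-\Lambda_k|$. Since $\mathbb E\sum_k|M_k-\Lambda_k|\le\sqrt{KT}$, the scheduling loss obeys the claimed bound.

If a type-$k$ job is classified using $n$ labels and is wrong, then $|c_k|\le|\hat c_k(n)-c_k|$. We sum this bound over all jobs, in two cases.

*The type is not behind.* For the $m$-th job of type $k$ we then have $n\ge q_k(m)$. Sample means form a reverse martingale, so Doob's inequality gives
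$$\mathbb E\sup_{n\ge q_k(m)}|\hat c_k(n)-c_k|\le2\sigma/\sqrt{q_k(m)}.$$
The labels are independent of the arrivals. These jobs therefore contribute at most $2\sigma\,\mathbb E\int_0^{M_k}q_k^{-1/2}\le2\sigma\int_0^{\Lambda_k}q_k^{-1/2}$, where the last step is Jensen's inequality.

*The type is behind.* The policy then forces a type with $n'\le n$ labels, and by (2) the job contributes at most $2b(n')+2\delta_k$. The forced review completes with conditional probability at least $\rho$, and each type moves from $n'$ to $n'+1$ labels at most once. The expected sum of the terms $b(n')$ is thus at most $\rho^{-1}K\sum_nb(n)$. By (1), these jobs contribute $O(\sqrt{KT})$. ∎

### 3.4 A lower bound for every profile (Lemma 3)

For $2\ell+|c|\le1$, let $G(\ell,c)$ put mass $\ell+c^+$ on $1$, mass $\ell+c^-$ on $-1$, and the rest on $0$. A type with this distribution has $\ell_k=\ell$ and $c_k=c$. For $\varepsilon\ge0$, the KL divergence between $G(\ell,\varepsilon)$ and $G(\ell,-\varepsilon)$, in either order, is
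$$\varepsilon\ln(1+\varepsilon/\ell)\le\varepsilon^2/\ell.\tag{4}$$

**Lemma 6.** Fix a policy, a profile and a period $t_0$. Consider the two cost vectors $F^\pm=(G(\ell_j,\pm\varepsilon_j))_{j\in\mathcal K}$, or more generally two vectors that have this form on some types and agree on the others (where we set $\varepsilon_j=0$). Let $\bar n_j$ be the average of $\mathbb E\,n_j(t_0)$ under $F^+$ and $F^-$, and let $h=\sum_j\bar n_j\varepsilon_j^2/\ell_j$. If $\varepsilon_k>0$, the expected number of wrong type-$k$ jobs arriving by period $t_0$, averaged over $F^\pm$, is at least
$$\tfrac12\big(1-\sqrt{h/2}\big)\sum_{t\le t_0}\lambda_k(t).$$

*Proof.* By the chain rule and (4), the two KL divergences between the laws of the history through $t_0$ average to at most $h$. By Pinsker's inequality, the total variation distance is at most $\sqrt{h/2}$. Let $a_t$ be the probability of accepting a type-$k$ job in period $t$, given the earlier history. The probabilities of a wrong type-$k$ job in period $t$ under $F^+$ and $F^-$ sum to
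$$\lambda_k(t)\big(\mathbb E^+a_t+1-\mathbb E^-a_t\big)\ge\lambda_k(t)\big(1-\sqrt{h/2}\big).\qquad∎$$

*Proof of Lemma 3.* Put $y_k=(\alpha\Lambda_k)^{2/3}$, and call $k\in B$ *large* if $\Lambda_k\ge\alpha^2$. Large types have $1\le y_k\le\Lambda_k$. The other types in $B$ have $y_k<\alpha^2$.

Give each type outside $B$ the distribution $G(\rho/(2\mu_k),0)$. Give each type in $B$ the distribution $G(\rho/(4\mu_k),\pm\varepsilon_k)$, with independent uniform signs. Here $\varepsilon_k=\frac12\sqrt{\rho/y_k}$ for large types and $\varepsilon_k=0$ otherwise. Fix any policy, and let $\bar n_k$ be the average of $\mathbb E\,n_k$ over the signs.

The index gap is $\rho/4$ and $\alpha\ge1$. By Lemma 1(b), the average scheduling loss is therefore at least
$$\frac\rho{4\alpha}\Big(\sum_{k\in B}\bar n_k-\Phi(B)\Big).$$

Now let $k$ be large with $\bar n_k\le y_k/8$. We have $\varepsilon_k^2/\ell_k\le1/y_k$. Apply Lemma 6 to each pair of sign vectors that differ only at $k$, and average using Jensen's inequality. On average, at least $3\Lambda_k/8$ type-$k$ jobs are wrong, and at most $\Lambda_k/8$ are reviewed. The average classification loss of type $k$ is thus at least $\varepsilon_k\Lambda_k/4=\sqrt\rho\,y_k/(8\alpha)$.

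So each large type contributes at least $\frac\rho{4\alpha}\cdot\frac{y_k}8$, either through $\bar n_k$ or through its classification loss. Hence
$$\frac{4\alpha}\rho R^\pi(P)\ge\frac18\sum_{k\text{ large}}y_k-\Phi(B),$$
and the lemma follows. ∎

## 4 Learning without a Forecast: The Price Is $T^{1/8}$

We define the price of having no forecast by
$$\Gamma(K,T)=\sup_\mu\ \inf_\pi\ \sup_P\ \frac{R^\pi(P)}{R^\star(P)+\sqrt{KT}},$$
where $\pi$ ranges over policies without a forecast. The term $\sqrt{KT}$ is the guarantee of [LW25] when nothing has to be learned.

### 4.1 Why no policy can adapt to future staffing

Take two types with $\mu_1=\mu_2=1$ and $\lambda_1(t)=\lambda_2(t)=1/2$. Let $T$ be a multiple of 16 and let $0\le s\le T/16$ be an integer. Consider two staffing schedules.

- In $P_s$, $N(t)=1$ for $t\le s$ and $N(t)=1/2$ afterwards.
- The profile $P'_s$ is the same, except that $N(t)=1$ again for $t>7T/8$.

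The profile $P_0$ is the traffic of the $T^{2/3}$ lower bound in [LW25]. In $P'_0$, a second reviewer joins for the last eighth of the horizon.

On both profiles $I(\mathcal K)=0$. For each type, $\Phi_k=s/2$ on $P_s$ and $\Phi_k=s/2+T/16$ on $P'_s$. Theorem 1 gives
$$R^\star(P'_s)\lesssim\sqrt T,\qquad R^\star(P_s)\lesssim\min\{T^{2/3},T/\sqrt s\}.\tag{5}$$
On both profiles $U(\{1\})=U(\{2\})=0$, so
$$\mathcal L^\circ=\min(\ell_1,\ell_2)\sum_t(1-N(t))=\mathcal L^{\rm fl}$$
for every $F$. The next theorem therefore holds verbatim for the regret of [LW25].

**Theorem 2.** Every policy without a forecast satisfies
$$R^\pi(P'_s)\cdot\sqrt{1+s+8R^\pi(P_s)}\ \ge\ T/70 .$$
This holds even if, in each period $t$, the policy is shown the profile up to period $t+T/16$.

*Proof.* Write $R=R^\pi(P_s)$ and $\varepsilon=1/(4\sqrt{1+s+8R})$. Give type 1 the distribution $G(1/2,0)$ and type 2 the distribution $G(1/4,\pm\varepsilon)$. The index gap is $1/4$. On $P_s$, Lemma 1(b) gives $\mathbb E\,n_2\le s/2+4R$ under either sign.

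Through period $t_0=13T/16$, the history has the same law on both profiles. So on $P'_s$, Lemma 6 applies with $h\le4\varepsilon^2(s/2+4R)\le1/8$. The average number of wrong type-2 jobs is at least
$$w=\frac12\cdot\frac34\cdot\frac{13T}{32}=\frac{39T}{256}.$$
Let $\bar n$ be the average of $\mathbb E\,n_2$ on $P'_s$, where $\Phi_2\le24T/256$. Adding the classification and scheduling losses, and using $\varepsilon\le1/4$, we get
$$R^\pi(P'_s)\ge\varepsilon(w-\bar n)+\tfrac14(\bar n-\Phi_2)^+\ge\varepsilon(w-\Phi_2)\ge\frac{15\,\varepsilon T}{256}.$$
Since $15/1024>1/70$, the theorem follows. ∎

Take $s=0$. A policy with regret $\tilde O(T^{2/3})$ on $P_0$, such as OLBACID of [LW25], has regret $\tilde\Omega(T^{2/3})$ on $P'_0$. Conversely, a policy with regret $O(\sqrt T)$ on $P'_0$ has regret $\Omega(T)$ on $P_0$.

### 4.2 Larger quotas attain the optimal price

The best response to an unknown future is to collect more labels than the worst case calls for.

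**Theorem 3.** Let $1\le\alpha\le\sqrt{T/K}$ and $q_k(x)=\min\{x,(\alpha x)^{2/3}\}$. With these quotas QUOTA uses no forecast, and on every profile
$$R^\pi(P)\lesssim\Big(\frac{KT^2}\alpha\Big)^{1/3}+\min\Big\{\alpha\big(R^\star(P)+\sqrt{KT}\big),\ K^{1/3}(\alpha T)^{2/3}\Big\}.$$

*Proof.* We bound the terms of Lemma 2. The $k$-th integral is at most $2\sqrt{\Lambda_k}+\frac32(\Lambda_k^2/\alpha)^{1/3}$. Since $\sum_k\Lambda_k\le T$ and $\sqrt{KT}\le(KT^2/\alpha)^{1/3}$, the first two terms of Lemma 2 are $\lesssim(KT^2/\alpha)^{1/3}$.

The maximum is at most $2\sum_k(\alpha\Lambda_k)^{2/3}\le2K^{1/3}(\alpha T)^{2/3}$. For the other bound, apply Lemma 3 with $a\alpha$ in place of $\alpha$, where $a^{2/3}=16/\rho$, and multiply by $\rho/8$:
$$2\sum_{k\in B}(\alpha\Lambda_k)^{2/3}-\rho\Phi(B)\le4a\alpha R^\star(P)+a^2K\alpha^2 .$$
Finally, $K\alpha^2\le\alpha\sqrt{KT}$. ∎

**Corollary 1.** For all $K<T$, $\Gamma(K,T)\lesssim(T/K)^{1/8}$. For each fixed $K\ge2$, $\Gamma(K,T)=\Theta(T^{1/8})$.

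*Proof.* For $\alpha=(T/K)^{1/8}$ we have $(KT^2/\alpha)^{1/3}=\alpha\sqrt{KT}$, so Theorem 3 gives the upper bound.

For the lower bound, give any additional types no arrivals and the distribution of type 1. If 16 does not divide $T$, leave the first few periods without arrivals. Neither change affects the argument. Take $s=\lfloor T^{3/4}\rfloor$ with $T$ large, and suppose a policy has ratio at most $\Gamma$. By (5), up to constants depending on $K$,
$$R^\pi(P'_s)\lesssim\Gamma\sqrt T\qquad\text{and}\qquad R^\pi(P_s)\lesssim\Gamma T^{5/8}.$$
Theorem 2 gives $T^2\lesssim\Gamma^2T\,(T^{3/4}+\Gamma T^{5/8})$. Whichever term dominates, $\Gamma\gtrsim T^{1/8}$. ∎

**Remark 1.** The whole trade-off of Theorem 2 with $s=0$ is tight. On $P'_0$, the maximum in Lemma 2 is zero whenever $2(\alpha T)^{2/3}\le\rho T/16$. For such $\alpha$, QUOTA has $R^\pi(P'_0)\lesssim(T^2/\alpha)^{1/3}$ and $R^\pi(P_0)\lesssim(\alpha T)^{2/3}$, so $R^\pi(P'_0)^2R^\pi(P_0)\lesssim T^2$.

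## 5 Contextual Learning: The Price Is $T^{1/6}$

In the contextual model of [LW25], type $k$ has a known feature vector $\phi_k\in\mathbb R^d$, and $\ell_k^\pm=\phi_k^\top\theta^\pm$ for unknown $\theta^\pm$. All these vectors have norm at most a known constant $u\ge1$. Define $R^\pi_\phi$ and $R^\star_\phi$ as before, with the supremum restricted to such $F$. Let
$$\Gamma_\phi=\inf_\pi\sup_P\frac{R_\phi^\pi(P)}{R^\star_\phi(P)+\sqrt T},$$
where $\pi$ again has no forecast.

**Theorem 4.**

(a) For all features and service rates, a policy without a forecast has $R^\pi_\phi(P)\lesssim(dT\ln T)^{2/3}$ on every profile. Hence $\Gamma_\phi\lesssim(d\ln T)^{2/3}T^{1/6}$.

(b) For all large $T$, there are $O(\ln T)$ types with features in $\mathbb R^2$ and equal service rates such that $\Gamma_\phi\gtrsim T^{1/6}/\ln^2T$.

Part (a) carries the flat guarantee of [LW25] over to the tighter benchmark, and is proved in Appendix B. Part (b) is the main result of this section.

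### 5.1 A ladder of types

As before, we may take $T$ even. Let $L=\lceil\frac12\log_2T\rceil$ and $\nu=1/(16(L+1))$. The types are $0,1,\dots,L$ and $*$, all with service rate 1. Type $j$ has feature vector $(1-x_j,x_j)$, where $x_j=2^{-j}$ and $x_*=0$. The arrival rates are constant:
$$\lambda_*=1/2,\qquad\lambda_0=1/4,\qquad\lambda_1=\dots=\lambda_L=\nu.$$
For $i=0,\dots,L$, the profile $P^i$ has $N(t)=1/2$ for $t\le T/2$ and $N(t)=1/2+2(L-i+1)\nu$ afterwards.

On these profiles $\bar N(t)-W_S(t)$ is convex in $t$, so its maximum is at an endpoint. Also $I(\mathcal K)=0$. Hence $\Phi(B)=(\bar N(T)-W_{B^c}(T))^+$. Writing $B_i=\{0,\dots,i\}$, we have on $P^i$
$$\Phi(B_{i-1})=0,\qquad\Phi(B_i)=\nu T,\qquad\Phi(\{*\})\ge\nu T.\tag{6}$$

A policy with a forecast can use the free labels from $B_i$ and $*$, and extrapolate from them by a factor of at most $2^i$. This gives the first lemma, proved in Appendix B. The second lemma shows that a policy without a forecast pays for every rung it uses.

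**Lemma 7.** $R^\star_\phi(P^i)\lesssim2^i\sqrt T\,\ln^{3/2}T$ for $i=0,\dots,L$.

**Lemma 8.** For a policy without a forecast, let $R_i=R^\pi_\phi(P^i)$. Then
$$R_0^2\Big(1+\sum_{i=1}^L2^{-i}R_i\Big)\gtrsim T^2.$$

*Proof of Theorem 4(b).* Suppose a policy has ratio at most $\Gamma$. Lemma 7 gives $2^{-i}R_i\lesssim\Gamma\sqrt T\ln^{3/2}T$ for all $i$. By Lemma 8,
$$T^2\lesssim\Gamma^2T\ln^3T\,\big(1+\Gamma\sqrt T\ln^{5/2}T\big).$$
Hence $\Gamma\gtrsim T^{1/6}/\ln^{11/6}T$. ∎

### 5.2 Bounding the information from the ladder (Lemma 8)

*Proof of Lemma 8.* Put $\Sigma=1+32\sum_{i\ge1}x_iR_i$ and $\varepsilon=1/(16\sqrt\Sigma)$. Under $F^\pm$, type $j$ has distribution $G(\frac14-\frac{x_j}8,\pm\varepsilon x_j)$. These distributions satisfy the linear model, with parameter vectors $(\frac14,\frac18+\varepsilon)$ and $(\frac14,\frac18)$ in one order or the other.

For $i\ge1$, every index outside $B_{i-1}$ exceeds every index in $B_{i-1}$ by at least $x_i/8$. By (6) and Lemma 1(b), on $P^i$ we have $\mathbb E\,n_{i-1}\le8R_i/x_i$ under either sign.

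All the profiles agree through $t_0=T/2$. On $P^0$, these bounds therefore hold simultaneously for the counts $n_{i-1}(t_0)$, $i=1,\dots,L$. We also have $x_L^2n_L\le1$, and $\ell_j\ge1/8$ for every type. So the quantity $h$ of Lemma 6 satisfies
$$h\le8\varepsilon^2\Big(1+\sum_{i=1}^Lx_{i-1}^2\cdot\frac{8R_i}{x_i}\Big)=8\varepsilon^2\Sigma=\frac1{32}.$$
On $P^0$, the average number of wrong type-0 jobs is thus at least $w=\frac12\cdot\frac78\cdot\frac T8=7T/128$.

On this profile $\Phi_0=\nu T\le4T/128$, and the index of type 0 is below all others by at least $1/16\ge\varepsilon$. Let $\bar n$ be the average of $\mathbb E\,n_0$. As in Theorem 2,
$$R_0\ge\varepsilon(w-\bar n)+\tfrac1{16}(\bar n-\Phi_0)^+\ge\varepsilon(w-\Phi_0)\ge\frac{3T}{2048\sqrt\Sigma}.\qquad∎$$

## 6 Conclusion

Knowing future traffic is worth at most $O(\sqrt T)$ to a platform that knows its cost distributions. For a platform that is still learning them, it is worth a polynomial factor in regret. The factor is $T^{1/8}$ for a fixed set of types and $T^{1/6}$, up to logarithms, with linear contexts. Three questions remain.

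- Theorem 1 is tight only up to a factor of $K$, and the lower bound in Corollary 1 is for fixed $K$. What is the price when $K$ grows with $T$?
- Our policies admit every job, which is harmless under the main objective of [LW25]. Holding costs would limit how long a displaced job can wait. How does the price change?
- The ladder uses $\Theta(\ln T)$ types, and its lower bound is against $\mathcal L^\circ$ rather than $\mathcal L^{\rm fl}$. What is the contextual price for a fixed number of types?

## A Supplementary materials on the benchmark (Sections 2 and 3)

Throughout this appendix we use the identity
$$U(S)=\max_{0\le t\le T}\big\{W_S(T)-W_S(t)-(\bar N(T)-\bar N(t))\big\}.\tag{7}$$

### A.1 Sample-path bounds for work-conserving policies (Lemma 5)

(a) Put $\tau=\tau_S$. Then $M_k(\tau)=n_k(\tau)$ for $k\in S$, so
$$V(S)\le W_S(T)-W_S(\tau)-\sum_{k\in S}\big(X_k(T)-X_k(\tau)\big)+2\Xi(S).$$
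The policy never idles after $\tau$. The sum therefore equals $\bar N(T)-\bar N(\tau)-\sum_{k\notin S}(X_k(T)-X_k(\tau))$. This last sum over $k\notin S$ is at most $D(S)/\rho+2\Xi(S^c)$. Now apply (7).

(b) Let $E(t)=\bar N(t)-\sum_kX_k(t)$ be the capacity left idle through period $t$. It is nondecreasing, and it is constant after $\tau=\tau_{\mathcal K}$. At time $\tau$ every job that has arrived has been reviewed. Hence
$$E(T)\le\bar N(\tau)-W_{\mathcal K}(\tau)+\Xi\le I(\mathcal K)+\Xi.$$
For every $t$, the bound $n_k(t)\le M_k(t)$ gives $\sum_{k\notin B}X_k(t)\le W_{B^c}(t)+\Xi$. Therefore
$$\bar N(t)-W_{B^c}(t)\le\sum_{k\in B}X_k(t)+E(t)+\Xi\le\sum_{k\in B}X_k(T)+I(\mathcal K)+2\Xi .$$
Maximizing over $t$ gives $\Phi(B)\le\sum_{k\in B}X_k(T)+2\Xi\le\sum_{k\in B}n_k/\rho+3\Xi$. ∎

### A.2 The benchmark is tight (Proposition 1)

(a) Fix $t$. Since $n_k(t)\le M_k(t)$,
$$V(S)\ge\sum_{k\in S}\frac{(M_k-M_k(t))-(n_k-n_k(t))}{\mu_k}.$$
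In each period $t'$, the expected increase of $\sum_{k\in S}n_k(\cdot)/\mu_k$ is at most $N(t')$. Take expectations and apply (7).

(b) Let $a$ be feasible for the fluid program. Dropping the periods up to $t$ and applying (7) shows that $\sum_{k\in S}\sum_{t'}(\lambda_k(t')-a_k(t'))/\mu_k\ge U(S)$. Integrate this inequality over $S=S_z$.

(c) Admit every job, classify by the sign of $c_k$, and schedule the waiting job with the largest index. No job is wrong, and $D(S_z)=0$ for every $z$. Lemma 5(a) gives $\mathbb EV(S_z)-U(S_z)\lesssim\sqrt T$. Integrate over $z\le c_{\max}$. ∎

### A.3 Properties of the free capacity (Lemma 1)

(a) The bounds follow from $W_{\mathcal K}(t)-W_B(T)\le W_{B^c}(t)\le W_{\mathcal K}(t)$. For superadditivity, let $t$ and $t'$ attain $I(B^c)$ and $I(B'^c)$. By symmetry we may assume $t\le t'$. Then
$$I(B^c)+I(B'^c)=\big[\bar N(t)-W_{\mathcal K}(t)\big]+\big[\bar N(t')-W_{(B\cup B')^c}(t')\big]+W_B(t)-W_B(t'),$$
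which is at most $I(\mathcal K)+I((B\cup B')^c)$. Subtract $2I(\mathcal K)$ from both sides.

(b) By definition, $U(B^c)=U(\mathcal K)-W_B(T)+\Phi(B)$. Also
$$\mathbb EV(B^c)=\mathbb EV(\mathcal K)-W_B(T)+\mathbb E\sum_{k\in B}n_k/\mu_k.$$
Proposition 1(a) and $\mu_k\le1$ give $\mathbb EV(B^c)-U(B^c)\ge\big(\mathbb E\sum_{k\in B}n_k-\Phi(B)\big)^+$. The claim is trivial for $B=\emptyset$. Otherwise $S_z=B^c$ on an interval of length at least $g$, and the integrand of the scheduling loss is nonnegative everywhere. ∎

## B Supplementary materials on contextual learning (Section 5)

### B.1 Regret on the ladder with a forecast (Lemma 7)

On $P^i$, form the groups $B_i$ and $\{*\}$, each with cap $Q=\rho\nu T/2$. Put any remaining types in a third group with cap $0$. Odd periods *target* $B_i$ and even periods target $\{*\}$.

The policy admits every job. In each period it finds the type with the largest optimistic index in the target group. It forces that type if the group has fewer than $Q$ labels and the type has a waiting job. Otherwise it schedules the waiting type with the largest optimistic index. By (6) and superadditivity, $\Delta=0$ in Lemma 4. The scheduling loss is thus $\lesssim\sqrt{KT}\lesssim\sqrt{T\ln T}$.

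We next show that labels accumulate steadily. Generate completions from i.i.d. uniform variables $\xi_t$, so that a review in period $t$ completes whenever $\xi_t\le1/2$. Let $t_1=A\nu^{-1}\ln T$ for a large constant $A$. By Chernoff bounds and a union bound, the following hold with probability at least $1-1/T$.

- For all $t\ge t_1$, every type has at least $\nu t/4$ arrivals by period $t/2$.
- For all $t\ge t_1$ and both groups, at least $t/16$ of the periods $t'\in(t/2,t]$ that target the group have $\xi_{t'}\le1/2$.
- For all $k$ and $1\le n\le T$, $|\hat c_k(n)-c_k|\lesssim\sqrt{\ln T/n}$.

Fix $t\ge t_1$ and one of the two groups. If the group is forced in all of its target periods in $(t/2,t]$, it has at least $t/16$ labels by period $t$. Otherwise, in one such period it either had $Q\ge\rho\nu t/2$ labels or contained a type with no waiting job. In the last case it had at least $\nu t/4$ labels. So in every case the group has $\gtrsim\nu t$ labels by period $t$.

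Let $j$ be the type in $B_i$ with the most labels, so that it has $\gtrsim\nu t/K$ of them. In period $t+1$, classify a job with coordinate $x$ by the sign of
$$\hat c_*+\frac x{x_j}(\hat c_j-\hat c_*).$$
The mean cost is affine in $x$, and $x/x_j\le2^i$. The error of this estimate is therefore
$$\lesssim2^i\sqrt{K\ln T/(\nu t)}\lesssim2^i\,t^{-1/2}\ln^{3/2}T.$$
Summing over $t$ gives the claimed bound on the classification loss. The first $t_1$ periods and the failure event add only $O(\ln^2T)$. ∎

### B.2 A flat guarantee against the tight benchmark (Theorem 4(a))

Let $\mathbf A=u^2\mathbf I+\sum\phi\phi^\top$, where the sum runs over the jobs reviewed so far. Let $\hat\theta^\pm$ be the corresponding ridge estimates, computed from the labels $C^\pm$. We use two results of [APS11].

- By their Theorem 2, with probability at least $1-2/T$ we have $\|\hat\theta^\pm-\theta^\pm\|_{\mathbf A}\le\beta$ at all times, for a known $\beta\lesssim\sqrt{d\ln T}$.
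- By their Lemmas 10 and 11, the sum of $\|\phi\|^2_{\mathbf A^{-1}}$ over completed reviews, with $\mathbf A$ taken just before each review, is at most $2d\ln(1+T/d)$.

Fix $\gamma>0$. The policy admits every job and classifies by the sign of $\phi^\top(\hat\theta^+-\hat\theta^-)$. If some waiting job has $\beta\|\phi\|_{\mathbf A^{-1}}>\gamma$, it forces such a job. Otherwise it schedules the waiting job with the largest estimated index $\mu_k\min\{\phi_k^\top\hat\theta^+,\phi_k^\top\hat\theta^-\}$.

By the second result, at most $f=2d\beta^2\gamma^{-2}\ln(1+T/d)$ forced reviews complete. The expected number of forced periods is thus at most $f/\rho$.

Now work on the event of the first result, whose complement contributes $O(1)$. In an unforced period, every waiting job, including the new one, has its mean cost estimated within $2\gamma$ and its index within $\gamma$. So the classification loss is $\lesssim\gamma T+f$.

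An unforced review counted by $D(S_z)$ has true index in $[z-2\gamma,z)$. Hence $\int_0^{c_{\max}}D(S_z)\,dz\le c_{\max}f+2\gamma T$. The sets $S_z$ are deterministic, so Lemma 5(a) bounds the scheduling loss by $O(f+\gamma T+\sqrt T)$. Taking $\gamma=(d^2\ln^2T/T)^{1/3}$ gives regret $\lesssim(dT\ln T)^{2/3}$. ∎
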